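\documentclass[a4paper,10pt]{article}
\usepackage[a4paper,height=24cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\wto}{\stackrel{D}{\rightarrow}}

\title{A short proof that weak convergence passes from covariance kernel estimators to functional principal components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Holzmann and Wilk: if a rescaled covariance kernel estimator converges weakly in $C([0,1]^2)$, then the functional principal component belonging to a simple positive eigenvalue does so in $C[0,1]$. Once the estimated eigenvalue is held fixed, the estimated eigenfunction is determined by a linear equation in $C[0,1]$. Solving it gives an exact formula of Schur complement type, and the theorem follows from Slutsky's lemma. No preliminary bound or expansion for the estimated eigenfunction is needed. The proof covers indefinite kernels, arbitrary rates and joint convergence with the eigenvalue. Rates in the supremum norm and Fr\'echet differentiability follow from the same formula.
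\end{abstract}

\section{Introduction}

Functional principal components (FPCs), the eigenfunctions of the covariance operator of a random curve, are usually estimated by the eigenfunctions of an estimated covariance kernel. Uniform confidence bands for them call for a limit theorem in the space $C[0,1]$ with the supremum norm. Since many kernel estimators are in use, one would like to deduce such a theorem from the behavior of the kernel estimator alone.

In $L_2$ this is well understood. \citet{dauxois1982} treat the empirical covariance operator, \citet{kokoszka2013} consider time series, and general transfer results are given in \citet{mas2003} and \citet{kokoszka2019}. For the supremum norm, \citet{hall2009} expand the FPCs of fully observed curves, \citet{li2010} and \citet{im2026} obtain rates under discrete sampling, and \citet{cai2026} derive Gaussian approximations for a spline estimator. The general transfer theorem in $C[0,1]$ is Theorem~3 of \citet{holzmann2026}. It assumes only that the kernel estimator converges weakly and that the eigenvalue is simple and positive. Their proof first expands the eigenpair in $L_2$ with a quadratic remainder, and then lifts the expansion to $C[0,1]$ through a second differentiable map.

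In this note we prove their theorem, under the same assumptions, without either step. The starting point is that the estimated eigenvalue $\hat\lambda$ is given in advance by the max--min principle, which also shows that it is consistent. With $\hat\lambda$ regarded as known, the equation for the estimated eigenfunction $\hat\phi$ is linear. Its solution is the $L_2$-normalization of
\[
\phi+(\hat\lambda I-Q\hat T)^{-1}\,Q\,(\hat T-T)\,\phi ,
\]
where $T$ and $\hat T$ are the true and the estimated operator, $\phi$ is the true FPC, and $Q$ projects onto its orthogonal complement. As for the least squares estimator in linear regression, the error is a consistent inverse applied to a term which is linear in the noise, so that Slutsky's lemma gives the limit. The formula itself is classical, see Remark~\ref{rem:origin}. Our contribution is to observe that, read in $C[0,1]$, it proves the theorem directly.

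Section~\ref{sec:notation} fixes notation, Section~\ref{sec:formula} derives the formula, and Section~\ref{sec:weak} states the theorem and compares the proof with earlier ones. Section~\ref{sec:rates} adds nonasymptotic bounds, which the theorem does not need. The remaining proofs are in Section~\ref{sec:proofs}; the one of the theorem is completed in Section~\ref{sec:proofmain}.

\section{From the eigenvalue equation to the limit law: An exact formula and weak convergence}

\subsection{Continuous kernels and their eigenfunctions}\label{sec:notation}

For a continuous symmetric kernel $G$ on $[0,1]^2$ let $(T_Gf)(x)=\int_0^1G(x,y)f(y)\,\mathrm dy$. This operator is compact and self-adjoint on $L_2[0,1]$. For every $f\in L_2[0,1]$ the function $T_Gf$ is continuous, and
\begin{equation}\label{eq:smooth}
\|T_Gf\|_{L_2}\le\|T_Gf\|_\infty\le\|G\|_\infty\,\|f\|_{L_2}.
\end{equation}
Hence $T_G$ is also an operator on $C[0,1]$ of norm at most $\|G\|_\infty$, and its eigenfunctions for non-zero eigenvalues are continuous.

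Fix $k\in\mathbb N$ and set
\[
\Lambda(G)=\sup_{\dim V=k}\ \inf_{f\in V,\ \|f\|_{L_2}=1}\langle T_Gf,f\rangle ,
\]
where $V$ ranges over subspaces of $L_2[0,1]$. By the max--min principle \citep[Theorem 9.2.4]{birman1987}, $\Lambda(G)$ is the $k$-th largest positive eigenvalue of $T_G$, counted with multiplicity, or $0$ if there are fewer than $k$ of them. By \eqref{eq:smooth}, the quadratic forms of two kernels $G,G'$ differ by at most $\|G-G'\|_\infty$ on the unit sphere. This gives Weyl's inequality
\begin{equation}\label{eq:weyl}
|\Lambda(G)-\Lambda(G')|\le\|G-G'\|_\infty .
\end{equation}

Throughout, $\Gamma$ is a continuous symmetric kernel, for instance a covariance kernel, and $T=T_\Gamma$. We assume that $\lambda=\lambda_k=\Lambda(\Gamma)$ is positive and is a simple eigenvalue of $T$, with normalized eigenfunction $\phi=\phi_k$. By the spectral theorem, $\phi_k$ is part of an orthonormal basis $(\phi_j)$ of $L_2[0,1]$ with $T\phi_j=\lambda_j\phi_j$ and $\lambda_j\to0$. The basis includes a basis of the null space of $T$, and the order of the indices $j\ne k$ is immaterial. The spectral gap
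\[
\delta=\inf_{j\ne k}|\lambda-\lambda_j|
\]
therefore satisfies $0<\delta\le\lambda$. Finally, let
\[
Qf=f-\langle f,\phi\rangle\,\phi .
\]
This orthogonal projection commutes with $T$. It is bounded on $C[0,1]$ as well, because $\phi$ is continuous.

\subsection{An exact formula for the perturbed eigenfunction}\label{sec:formula}

Consider a second continuous symmetric kernel $\hat\Gamma=\Gamma+\Delta$, and put $\hat T=T_{\hat\Gamma}$ and $\hat\lambda=\Lambda(\hat\Gamma)$. If $\hat\lambda>0$, let $\hat\phi$ be a normalized eigenfunction of $\hat T$ for $\hat\lambda$ such that $a=\langle\hat\phi,\phi\rangle\ge0$. Otherwise put $\hat\phi=0$.

Suppose that $\hat\lambda>0$. Insert $\hat\phi=a\phi+Q\hat\phi$ on the right-hand side of $\hat\lambda\hat\phi=\hat T\hat\phi$, and apply $Q$. Since $QT\phi=0$, the result is
\begin{equation}\label{eq:linear}
\hat B\,Q\hat\phi=a\,QT_\Delta\phi,\qquad\text{where}\quad\hat B=\hat\lambda I-Q\hat T .
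\end{equation}
If $\hat B$ is invertible on $C[0,1]$, then $Q\hat\phi=ah$ with $h=\hat B^{-1}QT_\Delta\phi$, and thus $\hat\phi=a(\phi+h)$. In particular $a\ne0$, so that $h$ is orthogonal to $\phi$ and $a^2(1+\|h\|_{L_2}^2)=1$. Moreover,
\[
\hat\lambda=\langle\hat T(\phi+h),\phi\rangle=\langle\phi+h,\lambda\phi+T_\Delta\phi\rangle=\lambda+\langle T_\Delta\phi,\phi+h\rangle .
\]
This proves the following.

\begin{proposition}\label{prop:formula}
Suppose that $\hat\lambda>0$ and that $\hat B$ is invertible on $C[0,1]$. Then, with $h=\hat B^{-1}QT_\Delta\phi$,
\begin{equation}\label{eq:formula}
\hat\phi=\frac{\phi+h}{(1+\|h\|_{L_2}^2)^{1/2}},\qquad
\hat\lambda-\lambda=\langle T_\Delta\phi,\phi+h\rangle .
\end{equation}
In particular $\hat\phi$ is uniquely determined, so that $\hat\lambda$ is a simple eigenvalue.
\end{proposition}

\begin{remark}[Origin of the formula]\label{rem:origin}
Equation \eqref{eq:formula} is the usual reconstruction of an eigenvector in the Schur complement, or Feshbach--Schur, method; see \citet[Theorem 1.2]{dusson2021}, who use it for perturbation bounds in Hilbert space. In statistics the same partitioning is applied to spiked covariance matrices, for example by \citet{paul2007} and \citet{fan2024}. The idea of passing from $L_2$ to the supremum norm by \eqref{eq:smooth} is taken from \citet{li2010} and \citet{holzmann2026}. They apply it to the estimated eigenfunction. We apply it to the fixed operator $\lambda I-QT$, in Lemma~\ref{lem:inverse}.
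\end{remark}

\subsection{Weak convergence in the supremum norm}\label{sec:weak}

Let $\hat\Gamma_n=\Gamma+\Delta_n$ be random continuous symmetric kernels, and attach the index $n$ to the associated quantities from Section~\ref{sec:formula}. Where $\hat\phi_n$ is not unique, any measurable choice with $\langle\hat\phi_n,\phi\rangle\ge0$ is allowed. Assume that for some numbers $r_n\to\infty$ and some random kernel $\mathcal G$,
\begin{equation}\label{eq:assumption}
r_n(\hat\Gamma_n-\Gamma)\wto\mathcal G\qquad\text{in}\quad C([0,1]^2).
\end{equation}

\begin{theorem}[\citealp{holzmann2026}]\label{th:main}
Let $\lambda=\lambda_k>0$ be a simple eigenvalue of $T$, and let \eqref{eq:assumption} hold. Then
\begin{equation}\label{eq:limit}
r_n\big(\hat\lambda_n-\lambda,\ \hat\phi_n-\phi\big)\wto
\Big(\langle T_{\mathcal G}\phi_k,\phi_k\rangle,\ \sum_{j\ne k}\frac{\langle T_{\mathcal G}\phi_k,\phi_j\rangle}{\lambda_k-\lambda_j}\,\phi_j\Big)
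\qquad\text{in}\quad\mathbb R\times C[0,1].
\end{equation}
The series converges in $L_2[0,1]$, and its sum has a continuous version, which is the one meant in \eqref{eq:limit}.
\end{theorem}

Theorem~3 of \citet{holzmann2026} is the second component of \eqref{eq:limit} for a covariance kernel and $r_n=\sqrt n$. The statement above includes the extensions in their Remark~4 and Example~6 to joint convergence, other rates and indefinite kernels. It is proved in Section~\ref{sec:proofmain}.

\begin{remark}[On the proof of Theorem~\ref{th:main}]
By \eqref{eq:weyl}, the operator $\hat B_n$ converges to $\lambda I-QT$. It thus remains to check that this limit is invertible on $C[0,1]$, and to pass to the limit in \eqref{eq:formula}. Only two consequences of \eqref{eq:assumption} are used, namely
\begin{equation}\label{eq:weaker}
\|\Delta_n\|_\infty=o_{\mathbb P}(1)\qquad\text{and}\qquad W_n:=r_nT_{\Delta_n}\phi\wto W\quad\text{in}\quad C[0,1],
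\end{equation}
where $W=T_{\mathcal G}\phi$. The theorem therefore holds under \eqref{eq:weaker} alone, with any limit $W$ in place of $T_{\mathcal G}\phi_k$. The bivariate estimator itself may then converge arbitrarily slowly, whereas a remainder bound of order $\|\Delta_n\|_\infty^2$ is useful only if $r_n\|\Delta_n\|_\infty^2=o_{\mathbb P}(1)$.
\end{remark}

\begin{remark}[Relation to earlier proofs]
The common Hilbert space argument, as in \citet{kokoszka2013} and in Lemma~17 of \citet{holzmann2026}, starts from $(\hat\lambda I-T)\hat\phi=T_\Delta\hat\phi$. Here the unknown function also appears on the right. One therefore first bounds $\hat\phi-\phi$ by the sine-$\theta$ theorem, and then feeds this bound back to control a remainder. To reach $C[0,1]$, \citet{holzmann2026} further differentiate the map $(G,s,g)\mapsto s^{-1}T_Gg$, apply the chain rule and the functional delta method, and identify the limit in $L_2$. The right-hand side of \eqref{eq:linear} involves $\hat\phi$ only through the scalar $a$, and none of these steps arises.

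Alternatively, one could invoke analytic perturbation theory on the Banach space $C[0,1]$, based on contour integrals \citep{kato1995} or, more briefly, on the implicit function theorem \citep{rosenbloom1955,kloeckner2019}. One would still need a statement like Lemma~\ref{lem:inverse} to verify the hypothesis, and \eqref{eq:weyl} to match the eigenvalue so constructed with the $k$-th one. It would then remain to differentiate, to renormalize and to apply the delta method. Proposition~\ref{prop:formula} shows that the two preparatory facts already suffice, so that the perturbation theory can be omitted.
\end{remark}

\begin{example}[Negative eigenvalues]
Symmetrized cross-covariance kernels of a functional time series may have negative eigenvalues. If such an eigenvalue is simple, Theorem~\ref{th:main} applies to $-\Gamma$ and $-\hat\Gamma_n$. The series in \eqref{eq:limit} keeps its form, since numerators and denominators both change sign.
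\end{example}

\section{Rates in the supremum norm and differentiability}\label{sec:rates}

Formula \eqref{eq:formula} also gives explicit bounds. In the setting of Section~\ref{sec:formula} write
\[
\kappa=1+\frac{\|\Gamma\|_\infty}{\delta},\qquad
\varepsilon=\frac{\kappa^2}{\lambda}\,\|\Delta\|_\infty,\qquad
\ell=\sum_{j\ne k}\frac{\langle T_\Delta\phi,\phi_j\rangle}{\lambda-\lambda_j}\,\phi_j .
\]

\begin{proposition}\label{prop:bounds}
We have $\ell\in C[0,1]$ and $\|\ell\|_\infty\le\varepsilon$. If $\varepsilon\le1/4$, then $\hat\lambda$ is a simple positive eigenvalue of $\hat T$, and
\begin{equation}\label{eq:bounds}
\|\hat\phi-\phi-\ell\|_\infty\le4\kappa\,\varepsilon\,\|\ell\|_\infty,\qquad
\big|\hat\lambda-\lambda-\langle T_\Delta\phi,\phi\rangle\big|\le2\,\|\Delta\|_\infty\,\|\ell\|_\infty .
\end{equation}
\end{proposition}

For the proof see Section~\ref{sec:proofbounds}.

\begin{remark}[Uniform rates]
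For $\varepsilon\le1/4$ we get $\|\hat\phi-\phi\|_\infty\le(1+\kappa)\,\kappa^2\,\delta^{-1}\|\Delta\|_\infty$. Hence any rate of convergence in probability for $\|\hat\Gamma_n-\Gamma\|_\infty$ carries over to $\|\hat\phi_n-\phi\|_\infty$, uniformly over classes in which $\|\Gamma\|_\infty$ and $1/\delta$ are bounded. Unlike Proposition~1 of \citet{holzmann2026}, this bound is restricted to small perturbations, but it can replace that proposition in their minimax upper bound for FPCs.
\end{remark}

\begin{remark}[Differentiability]
Both bounds in \eqref{eq:bounds} are $\mathcal O(\|\Delta\|_\infty^2)$. Thus the map $\hat\Gamma\mapsto(\hat\lambda,\hat\phi)$ from the continuous symmetric kernels to $\mathbb R\times C[0,1]$ is Fr\'echet differentiable at $\Gamma$, and under \eqref{eq:assumption} the left-hand side of \eqref{eq:limit} differs from its linearization by $\mathcal O_{\mathbb P}(r_n^{-1})$. This recovers the remaining assertions in Remark~4 of \citet{holzmann2026}, on which their discussion of the bootstrap rests.
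\end{remark}

\section{Proofs}\label{sec:proofs}

From now on $\|\cdot\|$ denotes the operator norm on $C[0,1]$.

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proofmain}

\begin{lemma}\label{lem:inverse}
The operator $B=\lambda I-QT$ is invertible on $C[0,1]$, with $\|B^{-1}\|\le(1+\|\Gamma\|_\infty/\delta)/\lambda$. For $g\in C[0,1]$,
\begin{equation}\label{eq:series}
B^{-1}Qg=\sum_{j\ne k}\frac{\langle g,\phi_j\rangle}{\lambda-\lambda_j}\,\phi_j\qquad\text{in}\quad L_2[0,1].
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
We have $B\phi=\lambda\phi$, and $B\phi_j=(\lambda-\lambda_j)\phi_j$ for $j\ne k$. So on $L_2[0,1]$ the operator $B$ has an inverse of norm at most $1/\delta$, which satisfies \eqref{eq:series}. If $g$ is continuous and $f=B^{-1}g$, then $\lambda f=g+TQf$. Therefore $f$ is continuous, and by \eqref{eq:smooth},
\[
\lambda\|f\|_\infty\le\|g\|_\infty+\|\Gamma\|_\infty\|f\|_{L_2}\le\big(1+\|\Gamma\|_\infty/\delta\big)\,\|g\|_\infty .\qedhere
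\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $r_n\to\infty$ and $G\mapsto T_G\phi$ is continuous, \eqref{eq:assumption} implies \eqref{eq:weaker} with $W=T_{\mathcal G}\phi$.

By \eqref{eq:smooth} and \eqref{eq:weyl}, $\hat\lambda$ and $\hat B$ depend continuously on $\hat\Gamma$, and at $\hat\Gamma=\Gamma$ they equal $\lambda$ and $B$. The invertible operators on a Banach space form an open set on which inversion is continuous (Neumann series). So by Lemma~\ref{lem:inverse}, Proposition~\ref{prop:formula} applies for all $\hat\Gamma$ in a ball around $\Gamma$, on which $\hat B^{-1}$, $h$ and $\hat\phi$ are continuous in $\hat\Gamma$. The probability that $\hat\Gamma_n$ lies outside this ball tends to zero. On that event we may replace $\hat\Gamma_n$ by $\Gamma$ without affecting \eqref{eq:weaker} or \eqref{eq:limit}.

Now $\|\hat B_n^{-1}-B^{-1}\|=o_{\mathbb P}(1)$ and $\|W_n\|_\infty=\mathcal O_{\mathbb P}(1)$, so that in $C[0,1]$,
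\[
r_nh_n=\hat B_n^{-1}QW_n=B^{-1}QW_n+o_{\mathbb P}(1).
\]
In particular $\|h_n\|_\infty=\mathcal O_{\mathbb P}(r_n^{-1})$, and the denominator in \eqref{eq:formula} is $1+\mathcal O_{\mathbb P}(r_n^{-2})$. Thus \eqref{eq:formula} gives
\[
r_n\big(\hat\lambda_n-\lambda,\ \hat\phi_n-\phi\big)=\big(\langle W_n,\phi\rangle,\ B^{-1}QW_n\big)+o_{\mathbb P}(1)\qquad\text{in}\quad\mathbb R\times C[0,1].
\]
By the continuous mapping theorem and Slutsky's lemma, this converges in distribution to $(\langle W,\phi\rangle,B^{-1}QW)$. By \eqref{eq:series}, that is the limit in \eqref{eq:limit}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bounds}}\label{sec:proofbounds}

\begin{proof}[Proof of Proposition~\ref{prop:bounds}]
From $\phi=T\phi/\lambda$ and \eqref{eq:smooth} we get $1\le\|\phi\|_\infty\le\kappa-1$, hence $\kappa\ge2$ and $\|Q\|\le\kappa$. Lemma~\ref{lem:inverse} gives $\|B^{-1}\|\le\kappa/\lambda$ and $\ell=B^{-1}QT_\Delta\phi$. So $\ell$ is continuous and $\|\ell\|_\infty\le\varepsilon$.

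Let $\varepsilon\le1/4$. By \eqref{eq:smooth} and \eqref{eq:weyl}, $\hat\lambda\ge\lambda-\|\Delta\|_\infty>0$ and $\|\hat B-B\|\le(1+\kappa)\|\Delta\|_\infty$. Thus $N=B^{-1}(B-\hat B)$ has norm at most $2\varepsilon\le1/2$, and $\hat B=B(I-N)$ is invertible. Proposition~\ref{prop:formula} applies with $h=(I-N)^{-1}\ell$, whence
\[
\|h\|_\infty\le2\|\ell\|_\infty\le\tfrac12,\qquad\|h-\ell\|_\infty=\|Nh\|_\infty\le4\varepsilon\|\ell\|_\infty .
\]
The eigenvalue remainder equals $\langle T_\Delta\phi,h\rangle$, which gives the second bound in \eqref{eq:bounds}. For the first, $a=(1+\|h\|_{L_2}^2)^{-1/2}$ satisfies $0\le1-a\le\|h\|_\infty^2/2\le2\varepsilon\|\ell\|_\infty$, and $\|\phi+h\|_\infty\le\kappa$. Therefore
\[
\|\hat\phi-\phi-\ell\|_\infty\le\|h-\ell\|_\infty+(1-a)\|\phi+h\|_\infty
\le(4+2\kappa)\,\varepsilon\,\|\ell\|_\infty\le4\kappa\,\varepsilon\,\|\ell\|_\infty .\qedhere
\]
\end{proof}

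\end{document}
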